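\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ct}{\mathrm{ct}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newenvironment{pf}{\noindent\textbf{Proof}\ \ }{\hfill$\blacksquare$\medskip}

\title{A local limit theorem for the Res-Ind walk\\
on Young diagrams in the one-band regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
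At times of order $n$, the restriction-induction walk on Young diagrams with $n$ boxes concentrates at a shape found by Hora. Its law is then in general asymptotically singular to the Plancherel measure. We determine this law at the level of individual diagrams. We assume that the initial diagrams converge together with their first rows and columns, that the pausing time has finite variance, and that the limit shape satisfies a one-band regularity condition. The last condition holds for every initial shape at large macroscopic times, and for the staircase at all positive times. We prove that the law of the walk is mutually contiguous with the Plancherel measure tilted by an explicit product over boxes. At typical diagrams, the ratio of the two laws is asymptotically a ratio of Gaussian densities in the moments of the profile. As a consequence we find the limiting total variation distance between two walks whose initial shapes differ on the scale of the fluctuations. Under the same kind of regularity condition, the local limit theorem also holds for induced representations and gives the asymptotics of their typical multiplicities.
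\end{abstract}

\section{Introduction}

Let $\Y$ be the set of Young diagrams and $\Y_n$ the set of those with $n$ boxes. Under the Plancherel measure $(\dim\nu)^2/n!$, the rescaled profile
\[
[\nu](x)=\frac1N\,\nu(Nx),\qquad N=\sqrt n,
\]
converges to the curve $\varOmega$ of Vershik--Kerov \cite{VeKe77} and Logan--Shepp \cite{LoSh77}. Kerov's central limit theorem \cite{IvOl02} describes the deviation from $\varOmega$. We use the scale $N=\sqrt n$ also for diagrams with fewer than $n$ boxes. We write $\m_\omega$ for the transition measure of a continuous diagram $\omega$. For a measure $\m$, we write $G_\m$ for its Stieltjes transform, $R_k(\m)$ for its free cumulants and $\m_c$ for its free compression. The semicircle law of variance $\theta$ is $\mathfrak s_\theta$. See the Appendix for background.

One step of the restriction-induction (Res-Ind) chain on $\Y_n$ removes a box from $\lambda$, reaching $\xi$ with probability $\dim\xi/\dim\lambda$. It then adds a box, reaching $\nu$ with probability $\dim\nu/(n\dim\xi)$. The Res-Ind walk $(X^{(n)}_s)_{s\geq0}$ performs these steps after i.i.d.\ pausing times. Hora \cite{Ho15,Ho19} considered pausing times with mean $\mu$, subject to an integrability condition. He showed that if $[X_0^{(n)}]$ concentrates at $\omega_0$, then $[X^{(n)}_{tn}]$ concentrates at the diagram $\omega_t$ given by
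\begin{equation}\label{eq:hora}
\m_{\omega_t}=(\m_{\omega_0})_c\boxplus\mathfrak s_{1-c},\qquad c=e^{-t/\mu}.
\end{equation}

Formula \eqref{eq:hora} passes from the microscopic dynamics to a macroscopic shape. Here we ask whether the macroscopic data in turn determine the microscopic law. A typical diagram has about $\sqrt n$ corners. A central limit theorem sees finitely many averages of them, and local statistics see a bounded window. Neither gives the probability of an individual diagram. Neither excludes that some statistic of $X_{tn}^{(n)}$ still detects the fine structure of the initial state. The Plancherel measure cannot serve for comparison, since $\omega_t\ne\varOmega$ unless $\omega_0=\varOmega$.

We first describe the measure that replaces it. For a compactly supported probability $\m$, let $\mathrm{hull}\,\m$ be the smallest interval containing its support. We write $\m_n\Rightarrow\m$ if $\m_n\to\m$ weakly and the endpoints of the hulls converge. Limits in $n$ may be taken along any sequence of integers.

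\begin{definition}\label{def:reg}
Let $\mathrm{hull}\,\m=[a,b]$ with $a<b$, and let $\theta>0$. The pair $(\m,\theta)$ is regular if
\begin{equation}\label{eq:reg}
\theta\int\frac{\m(ds)}{(x-s)^2}>1\qquad\text{for all }x\in[a,b],
\end{equation}
the value $+\infty$ being allowed.
\end{definition}

For a regular pair, $\m\boxplus\mathfrak s_\theta$ is supported on one band $[e_-,e_+]$ and has square-root edges. Let $\m_n\Rightarrow\m$ and $\theta_n\to\theta$, where $\m_n$ has mean $0$ and variance $1-\theta_n$. Let $\bar\omega_n$ be the continuous diagram with transition measure $\m_n\boxplus\mathfrak s_{\theta_n}$. Inside its band put
\begin{equation}\label{eq:w}
w_n(x)=\bigl|G_{\m_n\boxplus\mathfrak s_{\theta_n}}(x+i0)\bigr|^{-2}.
\end{equation}
This function continues analytically through both edges (Section~2). We fix a sufficiently small $\epsilon>0$, depending only on $(\m,\theta)$, and use the continuation on $[e_--\epsilon,e_++\epsilon]$. On the two remaining half-lines we extend $w_n$ continuously by constants. With $\ct(\square)$ the content of a box, define a probability on $\Y_n$ by
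\begin{equation}\label{eq:Q}
Q_n(\nu)=\frac1{Z_n}\,\frac{(\dim\nu)^2}{n!}\prod_{\square\in\nu}w_n\Bigl(\frac{\ct(\square)}{\sqrt n}\Bigr).
\end{equation}
The fluctuation of the profile is recorded by $\Delta=(\Delta_k)_{k\ge1}$, where
\[
\Delta_k(\nu)=\sqrt n\int x^k\bigl([\nu](x)-\bar\omega_n(x)\bigr)\,dx .
\]
A Gaussian sequence is called nondegenerate if all its finite marginals have densities.

\begin{definition}\label{def:llt}
Probabilities $M_n$ on $\Y_n$ obey the local limit theorem for $(\m_n,\theta_n)$ if the following hold.

{\rm(i)} Under $M_n$, $\Delta$ converges in law to a centered nondegenerate Gaussian sequence. Denote its law by $\mathsf G$ and the density of its first $d$ coordinates by $g_d$.

{\rm(ii)} Each $\E_{Q_n}\Delta_k$ is bounded, and under $Q_n$ the sequence $\Delta-\E_{Q_n}\Delta$ converges in moments to a nondegenerate Gaussian sequence. Denote by $q_{n,d}$ the Gaussian density with the mean and covariance of $(\Delta_1,\dots,\Delta_d)$ under $Q_n$.

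{\rm(iii)} $M_n$ and $Q_n$ are mutually contiguous, that is, $M_n(B_n)\to0$ if and only if $Q_n(B_n)\to0$. Moreover, for every $\delta>0$,
\begin{equation}\label{eq:llt}
\lim_{d\to\infty}\limsup_{n\to\infty}M_n\Bigl(\Bigl\{\nu:\ \Bigl|\frac{M_n(\nu)}{Q_n(\nu)}\cdot\frac{q_{n,d}(\Delta(\nu))}{g_d(\Delta(\nu))}-1\Bigr|>\delta\Bigr\}\Bigr)=0 .
\end{equation}
\end{definition}

Our main result is the following.

\begin{theorem}\label{th:walk}
Let $\lambda^{(n)}\in\Y_n$ satisfy $\m_{[\lambda^{(n)}]}\Rightarrow\m_{\omega_0}$. Let the pausing time have mean $\mu\in(0,\infty)$ and variance $\sigma^2\in[0,\infty)$. Let $t>0$ and $c=e^{-t/\mu}$, and assume that $((\m_{\omega_0})_c,1-c)$ is regular. Then the law of $X^{(n)}_{tn}$ started at $\lambda^{(n)}$ obeys the local limit theorem for $((\m_{[\lambda^{(n)}]})_c,1-c)$. The law $\mathsf G$ depends only on $\omega_0$, $t/\mu$ and $\sigma/\mu$.
\end{theorem}

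Thus the walk is a Gibbs ensemble up to a factor of order one, and this factor sees only the smooth modes of the profile. The pausing time distribution enters the Gibbs ensemble only through its mean. Its variance enters only the Gaussian factor.

The hull of $(\m_{\omega_0})_c$ has length $O(\sqrt c)$ by \eqref{eq:edge}. Hence the regularity assumption holds for every $\omega_0$ once $t$ is large. It can also hold for all $t>0$. This is so for $\varOmega$. It is also so for staircase diagrams, where $(\m_{\omega_0})_c$ has density proportional to $\sqrt{2c(2-c)-x^2}/(2-x^2)$ and the integral in \eqref{eq:reg} is infinite.

The second result concerns induction alone. Let $\dim(\nu/\lambda)$ be the number of standard tableaux of skew shape $\nu/\lambda$. For $\lambda\in\Y_m$, a random component of $\mathrm{Ind}_{\mathfrak S_m}^{\mathfrak S_n}\lambda$ has the law
\[
M_n^\lambda(\nu)=\frac{m!\,\dim(\nu/\lambda)\dim\nu}{n!\,\dim\lambda},\qquad\nu\in\Y_n .
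\]

\begin{theorem}\label{th:ind}
Let $\lambda=\lambda^{(n)}\in\Y_m$, with $1-m/n\to\theta\in(0,1)$ and $\m_{[\lambda]}\Rightarrow\m$. If $(\m,\theta)$ is regular, then $M_n^\lambda$ obeys the local limit theorem for $(\m_{[\lambda]},1-m/n)$. In addition, $\sum_\nu M_n^\lambda(\nu)^2/Q_n(\nu)$ is bounded, and hence so is the relative entropy of $M_n^\lambda$ with respect to $Q_n$.
\end{theorem}

In terms of multiplicities, Theorem~\ref{th:ind} says that for typical $\nu$, in the sense of \eqref{eq:llt},
\[
\frac{\dim(\nu/\lambda)}{\dim\nu}\ \sim\ \frac{\dim\lambda}{m!\,Z_n}\ \frac{g_d(\Delta(\nu))}{q_{n,d}(\Delta(\nu))}\ \prod_{\square\in\nu}w_n\Bigl(\frac{\ct(\square)}{\sqrt n}\Bigr).
\]
Here $\lambda$ fills a positive fraction of $\nu$, and nothing is assumed about its microscopic structure.

The third result measures how much the walk remembers of its initial state.

\begin{theorem}\label{th:mem}
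Let $\lambda^{(n)}$ and $\tilde\lambda^{(n)}$ satisfy the assumptions of Theorem~\ref{th:walk} with the same $\omega_0$, $t$ and pausing time distribution. Mark the objects attached to $\tilde\lambda^{(n)}$ by a tilde. Assume that $\sqrt n\,(G_{\m_{[\tilde\lambda^{(n)}]}}-G_{\m_{[\lambda^{(n)}]}})$ converges locally uniformly on $\C\setminus\mathrm{hull}\,\m_{\omega_0}$. Then the limits $\beta_k=\lim\sqrt n\int x^k(\tilde{\bar\omega}_n-\bar\omega_n)dx$ exist, and $\beta$ has a finite Cameron--Martin norm $\|\beta\|$ with respect to $\mathsf G$. The two laws at time $tn$ satisfy
\[
\lim_{n\to\infty}\frac12\sum_{\nu\in\Y_n}|M_n(\nu)-\tilde M_n(\nu)|=\frac1{\sqrt{2\pi}}\int_{-\|\beta\|/2}^{\|\beta\|/2}e^{-x^2/2}dx .
\]
In particular, if the rescaled difference of Stieltjes transforms tends to $0$, then so does the total variation distance.
\end{theorem}

Let us compare these results with earlier ones. Fulman \cite{Fu08} proved that the chain started from one row has a cutoff at $\frac12n\log n$ steps. That result concerns the distance to the Plancherel measure, at a much later time. Laws of large numbers and central limit theorems for restriction and induction are due to Biane \cite{Bi98} and \'Sniady \cite{Sn06}; see also \cite{Ra25}. We use both. Determinantal formulas and local limits for closely related dynamics are in \cite{BoOl06,GoPe19,GoRa19,BBFM23}. Our kernel and our choice of contours are of the kind used there. Measures like $Q_n$ are discrete log-gases, whose fluctuations are studied in \cite{BGG17}. We obtain the central limit theorem for $Q_n$ from limits of recurrence coefficients, following the idea of Breuer and Duits \cite{BrDu17}.

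The comparison of an evolving law with a local Gibbs state goes back to Yau \cite{Ya91}. Sharp entropy bounds for exclusion processes started close to such a state are proved in \cite{JaMe18}. For skew dimensions, asymptotic expansions are known when the inner diagram is much smaller than the outer one \cite{DoFe19}. For diagrams of comparable size the exponential growth rate is studied in \cite{MPT22}. Finer expansions of analogous quantities appear in \cite{GuNo15} for unitary matrix integrals at small coupling, and in \cite{Hu20} for tilings of polygons. We know of no earlier asymptotic description of the whole law of the Res-Ind walk away from equilibrium.

The proof rests on one observation. After Poissonization, $M_n^\lambda$ is a product of two determinants, so it is encoded by an oblique projection. A diagonal change of gauge makes this projection orthogonal up to an operator of bounded Hilbert--Schmidt norm. The gauge produces the weight \eqref{eq:w}, and the remainder produces the Gaussian factor. The model for this step is the comparison of the Cauchy and Szeg\H{o} projections by Kerzman and Stein \cite{KeSt78}.

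Section~2 derives the theorems from two propositions, one on induction and one on restriction. Section~3 proves these propositions.

\section{Proofs of Theorems}

Fix a regular pair $(\m,\theta)$ with $\mathrm{hull}\,\m=[a,b]$. Put $G=G_\m$ and $z(u)=u+\theta G(u)$. By \cite{Bi97}, $z$ maps the set where $\theta\int|u-s|^{-2}\m(ds)<1$ conformally onto the complement of the support of $\m\boxplus\mathfrak s_\theta$. On this set $G_{\m\boxplus\mathfrak s_\theta}(z(u))=G(u)$. By \eqref{eq:reg}, the set is the exterior of a Jordan curve $\mathcal C$. The curve meets the real axis at $u_-<a$ and $u_+>b$, and $e_\pm=z(u_\pm)$.

At nonreal points of $\mathcal C$ we have $\theta|G'|<1$, because $\m$ is not a point mass. So $z'\neq0$ there. At the real points, $z'(u_\pm)=0$ and $\pm z''(u_\pm)>0$. Hence $\mathcal C$ is analytic. We fix a thin closed annulus $\mathcal U$ around $\mathcal C$, disjoint from $[a,b]$, in which $z(u)=x$ has exactly two roots for all complex $x$ near $[e_-,e_+]$. For $x\in(e_-,e_+)$ they are $u(x)\in\mathcal C$ and $\overline{u(x)}$, and $u(x)$ is the only root in the upper half-plane. Thus $|G_{\m\boxplus\mathfrak s_\theta}(x+i0)|^{-2}$ is the product of $1/G$ over the two roots, and its logarithm is
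\begin{equation}\label{eq:logw}
-\frac1{2\pi i}\oint_{\partial\mathcal U}\log\bigl((u-a)G(u)\bigr)\frac{z'(u)\,du}{z(u)-x}+\log\prod_{\text{roots}}(u-a).
\end{equation}
This expression is holomorphic near $[e_-,e_+]$, and it is a Lipschitz function of $\theta$ and $G|_{\mathcal U}$. The same description applies to $(\m_n,\theta_n)$ for large $n$, with the same $\mathcal U$.

Let $\mathbb A_d$ be the space of polynomials of degree at most $d$ in $\Delta_1,\dots,\Delta_d$.

\begin{proposition}\label{prop:ind}
Let $\lambda$, $m$ and $(\m,\theta)$ be as in Theorem~\ref{th:ind}. Define $Q_n$ from any $\m_n\Rightarrow\m$ and $\theta_n\to\theta$ such that, for some constant $L$,
\begin{equation}\label{eq:close}
\Bigl|\theta_n-1+\frac mn\Bigr|+\sup_{\mathcal U}|G_{\m_n}-G_{\m_{[\lambda]}}|\le\frac LN .
\end{equation}

{\rm(a)} Under $Q_n$, $\Delta-\E_{Q_n}\Delta$ converges in moments to a nondegenerate Gaussian sequence.

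{\rm(b)} $M_n^\lambda/Q_n$ is bounded in $L^2(Q_n)$.

{\rm(c)} $\displaystyle\lim_{d\to\infty}\limsup_{n\to\infty}\ \mathrm{dist}_{L^2(Q_n)}(M_n^\lambda/Q_n,\mathbb A_d)=0$.
\end{proposition}

\begin{proposition}\label{prop:res}
Let $\lambda\in\Y_n$ satisfy $\m_{[\lambda]}\Rightarrow\m_{\omega_0}$. Let $0<c<1$ and $m=cn+O(N)$. Put $\m_n=(\m_{[\lambda]})_c$ and $\m=(\m_{\omega_0})_c$, and let $\xi$ be a random component of $\mathrm{Res}^{\mathfrak S_n}_{\mathfrak S_m}\lambda$. Then $\m_n\Rightarrow\m$, and $\m_{[\xi]}\Rightarrow\m$ in probability. For each compact set $\mathcal K$ disjoint from $\mathrm{hull}\,\m$, the variables $N\sup_{\mathcal K}|G_{\m_{[\xi]}}-G_{\m_n}|$ are tight.
\end{proposition}

These two propositions are proved in Section~3. We also need the following known result.

\begin{proposition}[\'Sniady \cite{Sn06}]\label{prop:clt}
Let $m/n\to c\in(0,1)$, and let either $l=m$ or $l=n$. Let $\lambda\in\Y_l$ with $\m_{[\lambda]}$ convergent in the sense of $\Rightarrow$. Let $\nu$ be a random component of $\mathrm{Ind}_{\mathfrak S_m}^{\mathfrak S_n}\mathrm{Res}^{\mathfrak S_l}_{\mathfrak S_m}\lambda$. Then the variables
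\[
N\bigl(R_{k+1}(\m_{[\nu]})-(m/l)^kR_{k+1}(\m_{[\lambda]})\bigr),\qquad k\ge2,
\]
converge jointly to a centered Gaussian sequence. In either case its law depends only on $c$ and on the limit of $\m_{[\lambda]}$.
\end{proposition}

In \cite{Sn06} the variables are centered at their means, which changes them by $O(1/N)$. Indeed, the normalized character $\Sigma_k$ equals $R_{k+1}$ up to terms of weight at most $k-1$, and $\E\Sigma_k(\nu)=(m^{\downarrow k}/l^{\downarrow k})\Sigma_k(\lambda)$ with falling factorials. The moments of $\omega(x)-|x|$ are polynomials in the free cumulants of $\m_\omega$. So a central limit theorem for the free cumulants gives one for $\Delta$.

The next lemma turns a central limit theorem into a local one.

\begin{lemma}\label{lem:up}
Suppose that $Q_n$ satisfies Proposition~\ref{prop:ind}{\rm(a)}, and that under $M_n$ the sequence $\Delta$ converges to a centered Gaussian law $\mathsf G$. Suppose also that for each $\eta>0$ there are $d$ and $F_n\in\mathbb A_d$ with
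\begin{equation}\label{eq:P}
\limsup_n\E_{Q_n}|M_n/Q_n-F_n|\le\eta .
\end{equation}
Then $M_n$ obeys the local limit theorem.
\end{lemma}

\begin{pf}
Write the elements of $\mathbb A_d$ as polynomials in $\Delta-\E_{Q_n}\Delta$. By (a), the coefficient norm and the norms of $L^1(Q_n)$ and $L^2(Q_n)$ are equivalent on $\mathbb A_d$, uniformly for large $n$. So $F_n$ is bounded in all three norms, and
\begin{equation}\label{eq:contig}
M_n(B)\le\eta+o(1)+C_\eta Q_n(B)^{1/2},\qquad B\subset\Y_n .
\end{equation}
This gives contiguity in one direction. It follows that $\Delta-\E_{Q_n}\Delta$ is tight under $M_n$, so the means $\E_{Q_n}\Delta_k$ are bounded.

Fix $\eta<1$ and the corresponding $d$ and $F_n$. Every subsequence has a further subsequence along which $F_n\to F$ coefficientwise and the law of $\Delta$ under $Q_n$ converges to a Gaussian law $\mathsf G'$. Testing \eqref{eq:P} against bounded continuous cylinder functions gives
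\begin{equation}\label{eq:GF}
\|\mathsf G-F\mathsf G'\|\le\eta
\end{equation}
in the variation norm. So $\mathsf G$ and $\mathsf G'$ are not singular, and by the Feldman--H\'ajek theorem they are equivalent. In particular $\mathsf G$ is nondegenerate. For $d'\ge d$, project \eqref{eq:GF} onto the first $d'$ coordinates and combine it with \eqref{eq:P}. This gives
\[
\limsup_n\E_{Q_n}\min\Bigl\{1,\Bigl|\frac{M_n}{Q_n}-\frac{g_{d'}(\Delta)}{q_{n,d'}(\Delta)}\Bigr|\Bigr\}\le2\eta .
\]
Since the first subsequence was arbitrary, the bound holds for the full sequence. By \eqref{eq:contig}, the difference inside is also small in $M_n$-probability. As $M_n(M_n/Q_n<\delta)\le\delta$ for every $\delta$, we obtain \eqref{eq:llt}.

Finally, along any subsequence with a limit $\mathsf G'$, the law of $M_n/Q_n$ under $Q_n$ converges to that of $d\mathsf G/d\mathsf G'$ under $\mathsf G'$. This variable is positive, which gives contiguity in the other direction.
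\end{pf}

\subsection{Proof of Theorem~\ref{th:walk}}

Let $V_j$ be the number of letters in $\{1,\dots,n\}$ missed by $j$ independent uniform draws. The transition matrix $P$ of the chain satisfies
\begin{equation}\label{eq:mix}
P^j=\sum_m\mathrm{Prob}(V_j=m)\,P_m ,
\end{equation}
where $P_m$ restricts to $\mathfrak S_m$ and then induces to $\mathfrak S_n$. To see this, apply both sides to the normalized character at a permutation moving $k$ letters. By the induced character formula, $P_m$ multiplies it by $m^{\downarrow k}/n^{\downarrow k}$. Now $P=P_{n-1}$ and $\E V_j^{\downarrow k}/n^{\downarrow k}=(1-k/n)^j$, and these characters span all functions on $\Y_n$.

Let $V$ be $V_j$ evaluated at the number of jumps made by time $tn$. By the central limit theorems for renewal processes and for empty cells \cite{KSC78}, $(V-cn)/N$ converges to a centered Gaussian variable $Y$ of variance
\[
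c(1-c)+c^2\,\frac t\mu\Bigl(\frac{\sigma^2}{\mu^2}-1\Bigr).
\]
Apply Proposition~\ref{prop:clt} conditionally on $V$. The variables $N(R_{k+1}(\m_{[\nu]})-R_{k+1}(\m_{\bar\omega_n}))$ converge to the Gaussian sequence of that proposition plus the independent sequence $kc^{k-1}R_{k+1}(\m_{\omega_0})Y$. So $\Delta$ has a centered Gaussian limit $\mathsf G$ with the stated dependence.

By \eqref{eq:mix}, the law of the walk is $M_n=\E M_n^\xi$, where $\xi\in\Y_V$ is the restricted diagram. Put $(\m,\theta)=((\m_{\omega_0})_c,1-c)$ and let $\eta>0$. By Proposition~\ref{prop:res} and the tightness of $(V-cn)/N$, there are $L$ and $\delta_n\to0$ with the following property. For large $n$, with probability at least $1-\eta$, the diagram $\xi$ satisfies \eqref{eq:close} and $\mathrm{hull}\,\m_{[\xi]}\subset[a-\delta_n,b+\delta_n]$. Call such a diagram good. Every sequence of good diagrams satisfies the hypotheses of Proposition~\ref{prop:ind}. In particular (a) holds.

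There is $d$ such that, for large $n$ and all good $\xi$, the function $M_n^\xi/Q_n$ is within $\eta$ of $\mathbb A_d$ in $L^2(Q_n)$. Otherwise we could choose $n_d\to\infty$ and good diagrams for which the distance from $\mathbb A_d$ exceeds $\eta$, contrary to (c). Averaging over $\xi$ gives \eqref{eq:P} with $2\eta$ in place of $\eta$. Lemma~\ref{lem:up} completes the proof.

\subsection{Proof of Theorem~\ref{th:ind}}

Condition \eqref{eq:close} holds with $L=0$. So Proposition~\ref{prop:ind} gives (a), the second moment bound and \eqref{eq:P}. Proposition~\ref{prop:clt} with $l=m$ gives the Gaussian limit of $\Delta$. Now apply Lemma~\ref{lem:up}. The entropy bound follows from the second moment bound by Jensen's inequality.

\subsection{Proof of Theorem~\ref{th:mem}}

The free cumulants of $\m_{\bar\omega_n}$ are polynomials in the moments of $\m_{[\lambda^{(n)}]}$, so the limits $\beta_k$ exist. Define $Q_n$ and $\Delta$ from $\lambda^{(n)}$. Under $\tilde M_n$, the law of $\Delta$ then converges to the translate $\tilde{\mathsf G}$ of $\mathsf G$ by $\beta$.

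By \eqref{eq:sub}, the point $v=u+(1/c-1)/G_{\m_n}(u)$ solves $v-(1-c)/G_{\m_{[\lambda^{(n)}]}}(v)=u$. For $u\in\mathcal U$ it converges to a point outside $\mathrm{hull}\,\m_{\omega_0}$. The limiting equation has a nonzero derivative in $v$ at that point, since its solution is holomorphic in $u$. The same holds for $\tilde\lambda^{(n)}$, and the two equations differ by $O(1/N)$. Hence $G_{\tilde\m_n}-G_{\m_n}=O(1/N)$ on $\mathcal U$.

Therefore the proof of Theorem~\ref{th:walk} gives \eqref{eq:P} for $\tilde M_n$ with the same $Q_n$. By \eqref{eq:P} and \eqref{eq:GF}, along the subsequences used in Lemma~\ref{lem:up},
\[
\sum_\nu|M_n(\nu)-\tilde M_n(\nu)|=\E_{Q_n}|F_n-\tilde F_n|+O(\eta)=\|\mathsf G-\tilde{\mathsf G}\|+O(\eta)+o(1).
\]
Both $\mathsf G$ and $\tilde{\mathsf G}$ are equivalent to $\mathsf G'$, so $\|\beta\|<\infty$. The Cameron--Martin formula gives the stated value of the limit.

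\section{Technical details}

Until the end of Section~3.1 we assume the hypotheses of Proposition~\ref{prop:ind}. Put
\[
\gamma=\sqrt{n-m},\qquad\vartheta=\gamma^2/n,\qquad G_n=G_{\m_{[\lambda]}},\qquad z_n(u)=u+\vartheta G_n(u).
\]
Let $u_n(\cdot)$ and $e_{\pm,n}$ be the root and the edges belonging to $z_n$. For $x\in\Z$ write $\hat x=x/N$. The points of $\mathcal X(\lambda)=\{\lambda_i-i\}_{i\ge1}$ are called particles, and the other integers holes. The entire function
\[
E(u)=\frac{\gamma^u}{\Gamma(u+1)}\prod_{i\ge1}\frac{u-\lambda_i+i}{u+i}
\]
has simple zeros exactly at the particles. Adding boxes one at a time shows that
\begin{equation}\label{eq:ratio}
E(u)/E(u-1)=\gamma\,G_{\m_\lambda}(u)=\sqrt\vartheta\,G_n(u/N).
\end{equation}

Let $\T$ be the shift $(\T f)(x)=f(x-1)$. Put $B_k=e^{\gamma\T}\delta_k$, so that $B_k(x)=\gamma^{x-k}/\Gamma(x-k+1)$. The gauge $D$ is multiplication by a positive function with
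\[
D(x)/D(x-1)=\bigl(w_n(\hat x)/\vartheta\bigr)^{1/2}.
\]
Its normalization is chosen in Lemma~\ref{lem:asy}. The operators $D^{\pm1}\T D^{\mp1}$ are bounded on $\ell^2(\Z)$. We consider the closed subspaces
\[
W_j=\overline{\mathrm{span}}\{DB_k:k<j\},\qquad W^\lambda=\overline{\mathrm{span}}\{D^{-1}B_k:k\in\mathcal X(\lambda)\}.
\]

Fix $a'<a$ and $b'>b$ such that $[a',b']$ is disjoint from $\mathcal U$. An \emph{amplitude} is a real rational function $r$ whose finite poles are simple and lie in $[a',b']\cap N^{-1}\Z$. We define
\begin{align*}
f_r&=D^{-1}e^{\gamma\T}f_r^0, & f_r^0(k)&=\mathop{\mathrm{Res}}_{u=k}\frac{r(u/N)}{E(u)}, &&\text{if the poles are at holes},\\
h_r&=De^{-\gamma\T^*}h_r^0, & h_r^0(k)&=\bigl(r(\cdot/N)E\bigr)(k), &&\text{if the poles are at particles}.
\end{align*}
All estimates below are uniform when the polynomial part of $r$ has bounded degree, the number of poles is bounded, and the coefficients in the partial fraction expansion are bounded.

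\begin{lemma}\label{lem:K}
There is a bounded idempotent $K$ on $\ell^2(\Z)$ with range $W^\lambda$, whose adjoint has range $W_0$, such that
\begin{equation}\label{eq:CD}
(y-x)K(x,y)=f_1(x)h_1(y)-\vartheta\int f_{1/(u-s)}(x)\,h_{1/(u+1/N-s)}(y)\,\m_{[\lambda]}(ds).
\end{equation}
If $r(u)=O(u^{j-1})$ at infinity, then $h_r\in W_j$. If $r(u)=O(u^{-j-1})$, then $f_r\perp W_j$.
\end{lemma}

\begin{pf}
Put
\[
K_0(k,l)=\mathop{\mathrm{Res}}_{u=k}\frac{E(l)-E(u)}{E(u)(l-u)},\qquad K=D^{-1}e^{\gamma\T}K_0e^{-\gamma\T}D .
\]
The rows of $K_0$ indexed by holes vanish. The row of a particle $k$ is the Lagrange function $E(l)/((l-k)E'(k))$. Its entries at holes $l$ decay faster than any exponential as $k\to-\infty$ or $l\to+\infty$. So $D^{-1}K_0D$ is a bounded projection onto $\ell^2(\mathcal X(\lambda))$, and $K$ projects onto $W^\lambda$.

The finite combinations of the functions $B_k(u)$, $k<j$, are exactly the products of $E(u)$ with rational functions that are $O(u^{j-1})$ and have only simple poles, located at particles. Also $\T^*B_k=B_{k-1}$. These two facts show that $K^*$ has range $W_0$, and they prove the assertion on $h_r$. Next, $\langle f_r^0,B_k\rangle$ is the sum of all residues of the rational function $r(u/N)B_k(u)/E(u)$. If $r=O(u^{-j-1})$ and $k<j$, this function is $O(u^{-2})$ and the sum vanishes. This proves the assertion on $f_r$.

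Since $e^{-\gamma\T}xe^{\gamma\T}=x+\gamma\T$, the commutator $[x,K]$ is conjugate to $[x+\gamma\T,K_0]$. We have $(k-l)K_0(k,l)=-f_1^0(k)h_1^0(l)$. By \eqref{eq:ratio},
\[
K_0(k-1,l)-K_0(k,l+1)=\gamma\mathop{\mathrm{Res}}_{u=k}\frac{E(l)}{E(u)}\,\frac{G_{\m_\lambda}(u)-G_{\m_\lambda}(l+1)}{l+1-u},
\]
as an identity of entire functions of $l$. The last quotient equals $\int(u-s)^{-1}(l+1-s)^{-1}\m_\lambda(ds)$. Every atom $s$ of $\m_\lambda$ is a hole, and $s-1$ is a particle. Rescaling gives \eqref{eq:CD}.
\end{pf}

Put $I_x(u)=\gamma^{Nu-x}\Gamma(x-Nu)E(Nu)$. The residue theorem gives
\begin{equation}\label{eq:int}
h_r(x)=\frac{ND(x)}{2\pi i}\int I_x(u)r(u)\,du,\qquad f_r(x)=\frac1{2\pi iD(x)}\int\frac{r(u)\,du}{(\hat x-u)I_x(u)} .
\end{equation}
The $h$-contour starts and ends at $+\infty$ and crosses the real axis upwards to the left of $\hat x$. The $f$-contour starts and ends at $-\infty$ and crosses it upwards to the right of $\min(\hat x,b')$.

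We apply Stirling's formula, and Taylor expansion to the logarithm of \eqref{eq:ratio}. Locally uniformly off $(-\infty,b]\cup[\hat x,\infty)$, this gives
\begin{gather}
I_x(u)=C_ne^{NS_n(\hat x,u)}\sqrt{\frac{G_n(u)}{\hat x-u}}\,\bigl(1+O(1/N)\bigr),\label{eq:stir}\\
\partial_uS_n=\log\frac{\vartheta G_n(u)}{\hat x-u},\qquad\partial_{\hat x}S_n=\log\frac{\hat x-u}{\sqrt\vartheta}.\notag
\end{gather}
Here $C_n>0$, and $S_n$ is real for $b'<u<\hat x$. The critical points in $u$ are the roots of $z_n(u)=\hat x$. At such a point $\partial_u^2S_n=z_n'(u)/(\hat x-u)$.

Let $U=\lim\re S_n(\hat x,\cdot)$. The zeros and poles of $I_x$ are simple and lie in $N^{-1}\Z$, and the particles have a limiting density $\varrho$ with $0\le\varrho\le1$. Hence $U$ extends continuously to $\C$, and its Laplacian is the measure $2\pi(\varrho-1_{(\hat x,\infty)})$ on the real axis. Also $N^{-1}\log|I_x/C_n|\to U$, uniformly on bounded sets on which $\mathrm{dist}(Nu,\Z)\ge1/4$.

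\begin{lemma}\label{lem:cont}
Let $\hat x\in(e_-,e_+]$ and $u_0=u(\hat x)$, where $u(e_+)=u_+$. The contours can be chosen symmetric about the real axis and passing through $u_0$, with the following properties.

Away from $u_0$ and $\bar u_0$, we have $U<U(u_0)$ on the $h$-contour and $U>U(u_0)$ on the $f$-contour. Both end in horizontal rays, along which $|I_x|$, respectively $|I_x|^{-1}$, is at least halved by each step of length $1/N$. If $\hat x=e_+$, then apart from $u_+$ the $h$-contour lies in $\re u>u_+$ and the $f$-contour lies in $\re u<u_+$.
\end{lemma}

\begin{pf}
Subtract $U(u_0)$ from $U$. For large $R$ we have $U(Re^{i\phi})=-2R\log R\cos\phi+O(R)$, and this function is increasing on $[\pi/4,3\pi/4]$. So the upper semicircle of radius $R$ consists of a negative arc on the right and a positive arc on the left. The rays start from these arcs. The halving property follows from
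\[
I_x(u+1/N)/I_x(u)=\vartheta G_n(u+1/N)/(\hat x-u-1/N).
\]

Consider the components of $\{U>0\}$ and $\{U<0\}$ in the closed upper half-disc. The function $U$ is subharmonic off $[\hat x,\infty)$ and superharmonic off $(-\infty,\min(\hat x,b)]$. Apply the maximum principle to a component together with its mirror image. It shows that each positive component meets the semicircle or $(\hat x,\infty)$. Likewise each negative component meets the semicircle or $(-\infty,\min(\hat x,b))$. Paths inside a component can be kept off the real axis except at their ends.

For $\hat x<e_+$, four sectors of alternating sign meet at $u_0$. Suppose that both positive sectors were joined to the semicircle, or both to $(\hat x,\infty)$. The joining paths would then cut a negative sector off from both of its targets. So one positive sector is joined to the semicircle and the other to $(\hat x,\infty)$. The same argument applies to the negative sectors. Reflecting the four paths gives the contours.

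For $\hat x=e_+$, the function $U$ behaves near $u_+$ like a positive multiple of $\re(u-u_+)^3$. The sector in direction $\pi/3$ is negative, and the one in direction $2\pi/3$ is positive. A path from either sector to its real target would cut the other off from both of its targets. So both sectors reach the semicircle.

It remains to show that $U<0$ on the vertical line $u=u_++i\eta$, $\eta>0$. Indeed, the positive path then stays to the left of this line. The negative path can be rerouted just to the right of the line from its first intersection on. We have $\partial_\eta U=|\arg G(u)|-|\arg(e_+-u)|$. Let $\mathsf a(\eta)$ be the average of $u_+-s$ with respect to the weight $|u-s|^{-2}\m(ds)$. Then
\[
\cot|\arg G(u)|=\mathsf a(\eta)/\eta,\qquad\cot|\arg(e_+-u)|=\mathsf a(0)/\eta,
\]
where the second identity uses $z'(u_+)=0$. The ratio of the weights at $\eta$ and at $0$ increases with $u_+-s$. So $\mathsf a(\eta)>\mathsf a(0)$, and $\partial_\eta U<0$.
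\end{pf}

Let $\delta_x$ be the distance from $\hat x$ to $\{e_{-,n},e_{+,n}\}$. Define $\Lambda(x)=(\delta_x+N^{-2/3})^{-1/4}$ between the edges. Outside them, multiply this by $\exp(-c_0N\min(\delta_x^{3/2},\delta_x))$ with a small $c_0>0$. For $0<\delta<1$ we have
\begin{equation}\label{eq:env}
\frac1N\sum_x\Lambda(x)^2=O(1),\qquad\limsup_n\frac1N\sum_{\hat x\notin[e_-+\delta,\,e_+-\delta]}\Lambda(x)^2=O(\sqrt\delta).
\end{equation}
Between the edges put $\Theta(x)=N\,\im S_n(\hat x,u_n(\hat x))+\frac12\arg(\hat x-u_n(\hat x))$. By \eqref{eq:stir}, $\Theta(x+1)-\Theta(x)$ stays away from $\pi\Z$ when $\hat x$ is in a compact subset of $(e_-,e_+)$.

\begin{lemma}\label{lem:asy}
With a suitable normalization of $D$, for all $x,y\in\Z$,
\begin{equation}\label{eq:bound}
|f_r(x)|,\ |h_r(x)|\le C\Lambda(x),\qquad|K(x,y)-K(y,x)|\le\frac CN\Lambda(x)\Lambda(y).
\end{equation}
For $\hat x\ne\hat y$ in a compact subset of $(e_-,e_+)$, with $\mathbf p=(\cos\Theta,\sin\Theta)$,
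\begin{align}
h_r(x)&=\pm\sqrt{2\kappa_n(\hat x)/\pi}\ \re\bigl[e^{i\Theta(x)}r(u_n(\hat x))\sqrt{u_n'(\hat x)}\bigr]+O(1/N),\label{eq:h}\\
f_r(x)&=\pm\sqrt{2/(\pi\kappa_n(\hat x))}\ \im\bigl[e^{-i\Theta(x)}r(u_n(\hat x))\sqrt{u_n'(\hat x)}\bigr]+O(1/N),\label{eq:f}\\
K(x,y)&=\pm\frac{\sin(\Theta(y)-\Theta(x))}{\pi(y-x)}+O(1/N),\label{eq:sine}\\
K(x,y)-K(y,x)&=\frac1N\,\mathbf p(x)\cdot\mathbf b_n(\hat x,\hat y)\mathbf p(y)+O\Bigl(\frac1{N|x-y|}\Bigr).\label{eq:KS}
\end{align}
The signs do not depend on $x$, $y$ or $r$. The functions $\log\kappa_n$ are real on the band, and are holomorphic and uniformly bounded near it. The matrix functions $\mathbf b_n$ are uniformly bounded and uniformly Lipschitz.
\end{lemma}

\begin{pf}
\emph{The gauge.} Let $\bar S_n(\hat x)$ be the mean of the two critical values of $S_n$. By \eqref{eq:stir}, $2\bar S_n'=\log(\vartheta/w^\lambda)$, where $w^\lambda$ is the weight of the pair $(\m_{[\lambda]},\vartheta)$. By \eqref{eq:logw} and \eqref{eq:close}, $\log w_n-\log w^\lambda=O(1/N)$ near the band. The Euler--Maclaurin formula now allows us to normalize $D$ so that, on $[e_--\epsilon,e_++\epsilon]$,
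\[
C_n\sqrt{N/\vartheta}\,D(x)=\exp\bigl(-N\bar S_n(\hat x)+\ell_n(\hat x)+O(1/N)\bigr).
\]
Here $\ell_n$ is real, holomorphic and uniformly bounded. Put $\kappa_n=\vartheta(w^\lambda)^{-1/2}e^{2\ell_n}$. On the band this equals $|\hat x-u_n(\hat x)|e^{2\ell_n}$.

\emph{The bulk.} The contours of Lemma~\ref{lem:cont} for a given $\hat x$ serve for all nearby points and all large $n$. We only adjust them near the critical points, and move the real crossings by $O(1/N)$ so that they are vertical and pass through $N^{-1}(\Z+\frac12)$. The parts away from the critical points are exponentially small. The saddle point method at $u_n(\hat x)$ and its conjugate gives \eqref{eq:h} and \eqref{eq:f}. The signs record the orientations of the contours. They are locally constant, hence constant.

\emph{The right edge.} Let $|\hat x-e_+|\le\epsilon$. The change of variable $u=\Xi(\xi)$ of Chester, Friedman and Ursell \cite{CFU57} gives
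\[
S_n(\hat x,\Xi(\xi))=\bar S_n(\hat x)+\xi^3/3-s\xi .
\]
Here $s=s_n(\hat x)$ is increasing and has a simple zero at $e_{+,n}$. The maps $\Xi$ and $s$ are real analytic, also in $\hat x$, with bounds uniform in $n$ because the phases converge. In the integral for $f_r$ we substitute $\xi\mapsto-\xi$. Both integrals are then taken over the Airy contour.

Let $\mathcal A$ be a bounded holomorphic function, with $\mathcal A\equiv\mathcal A_0+\mathcal A_1\xi$ modulo $\xi^2-s$. The uniform Airy expansion \cite{CFU57}, \cite[Chapter~VII]{Wo89} reads
\[
\frac{\sqrt N}{2\pi i}\int e^{N(\xi^3/3-s\xi)}\mathcal A(\xi)\,d\xi=(\mathcal A_0,\mathcal A_1)\cdot\mathbf p(x)+O(\Lambda(x)/N),
\]
where now $\mathbf p=(N^{1/6}\mathrm{Ai}(N^{2/3}s),-N^{-1/6}\mathrm{Ai}'(N^{2/3}s))=O(\Lambda)$. For small $\epsilon$, the distant parts of the contours are absorbed in the error. Thus $f_r$ and $h_r$ are combinations of the components of the same vector $\mathbf p$, with uniformly analytic coefficients and with error $O(\Lambda/N)$.

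\emph{The right tail.} Let $x_1=\lfloor N(e_++\epsilon)\rfloor$, and let $u_1<v_1$ be the two real critical points for $\hat x_1$. In the $\xi$-plane, take the rays from $\sqrt s$ in the directions $\pm\pi/3$ and from $-\sqrt s$ in the directions $\pm2\pi/3$. Continue them by the contours for $e_+$. For small $\epsilon$ this gives an $h$-contour in $\re u\ge v_1$ and an $f$-contour in $\re u\le u_1$. At $x=x_1$ the expressions \eqref{eq:int} are exponentially small, even with absolute values inside the integrals.

When $x\ge x_1$ increases by one, we keep the $f$-contour and shift the $h$-contour by $1/N$. Apart from $r$, the two integrands are multiplied by $\gamma/(x+1-Nu)$ and by $\sqrt\vartheta\,G_n(u+1/N)$. These factors have moduli at most $\sqrt\vartheta/(\hat x_1-u_1)$ and $(\hat x_1-v_1)/\sqrt\vartheta$, respectively. Meanwhile
\[
D(x+1)/D(x)=\sqrt\vartheta\,\bigl((\hat x_1-u_1)(\hat x_1-v_1)\bigr)^{-1/2}+o(1).
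\]
So both $f_r$ and $h_r$ decay geometrically, at a rate that does not depend on $n$.

\emph{The left side.} Let $\lambda'$ be the transposed diagram, and put $x'=-x-1$ and $u'=-u-1/N$. The reflection formula for $\Gamma$ gives
\[
I_x^\lambda(u)\,I_{x'}^{\lambda'}(u')=\frac{(-1)^x}{\gamma\,(x'-Nu')} .
\]
So transposition exchanges the two integrals in \eqref{eq:int}, up to the sign $(-1)^x$, and it exchanges $D$ with $D^{-1}$. The left edge and tail therefore reduce to the right ones. This proves the first bound in \eqref{eq:bound}.

\emph{The kernel.} Let $\hat x$ and $\hat y$ lie in one compact bulk interval or in one edge interval. Substituting the expansions into \eqref{eq:CD} gives
\begin{equation}\label{eq:a}
(y-x)K(x,y)=\mathbf p(x)\cdot\mathbf a_n(\hat x,\hat y)\mathbf p(y)+O(\Lambda(x)\Lambda(y)/N).
\end{equation}
The $2\times2$ matrices $\mathbf a_n$ are uniformly bounded together with two derivatives. We claim that $\mathbf a_n(\hat x,\hat x)$ is antisymmetric. Up to $O(1/N)$, the amplitudes in \eqref{eq:CD} combine into
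\[
\mathcal R(u,v)=1-\vartheta\int\frac{\m_{[\lambda]}(ds)}{(u-s)(v-s)}=\frac{z_n(u)-z_n(v)}{u-v}.
\]
This vanishes when $u$ and $v$ are the two different roots of $z_n=\hat x$. It equals $z_n'(u)$ when $u=v$.

In the bulk, \eqref{eq:h} and \eqref{eq:f} therefore give
\[
\mathbf p(x)\cdot\mathbf a_n(\hat x,\hat x)\mathbf p(y)=\pm\pi^{-1}\sin(\Theta(y)-\Theta(x)).
\]
This proves the claim there, and also \eqref{eq:sine}. At the edge, $\mathbf a_n(\hat x,\hat x)$ is the coefficient matrix of the remainder of
\[
\frac{\Xi'(-\xi)\,\Xi'(\eta)}{\hat x-\Xi(-\xi)}\,\mathcal R\bigl(\Xi(-\xi),\Xi(\eta)\bigr)
\]
modulo $\xi^2-s$ and $\eta^2-s$. (The square roots in \eqref{eq:stir} cancel at critical points.) For $s\neq0$ we evaluate at $\xi,\eta=\pm\sqrt s$. The value is $0$ if $\eta=\xi$. It is $\Xi'(\eta)^2\partial_u^2S_n=2\eta$ if $\eta=-\xi$. So the remainder is $\eta-\xi$, and by continuity this holds for $s=0$ as well. The claim follows.

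Consequently $\mathbf b_n=(\mathbf a_n(\hat x,\hat y)+\mathbf a_n(\hat y,\hat x)^T)/(\hat y-\hat x)$ is bounded and Lipschitz. Now \eqref{eq:a} gives \eqref{eq:KS}, and it gives the second bound in \eqref{eq:bound} for such pairs $x,y$. For all other pairs, either $|x-y|\ge\epsilon N/2$ or one of the points lies in a tail. The bound then follows directly from \eqref{eq:CD}, after decreasing $c_0$ to absorb a factor $N$.
\end{pf}

Let $\Pi$ be the orthogonal projection onto $W_0$. By Lemma~\ref{lem:K}, $K=\Pi+A$ with $A=(1-\Pi)K\Pi$. The space $W^\lambda$ is the graph of $A$ over $W_0$, and $K-K^*=A-A^*$. So \eqref{eq:env} and \eqref{eq:bound} give the key estimate
\begin{equation}\label{eq:HS}
\|A\|_{\HS}=O(1).
\end{equation}

Let $\pi_j$ be a real unit vector in $W_{j+1}\ominus W_j$. These vectors form an orthonormal basis of $\ell^2(\Z)$. For fixed $n$ each of them decays superexponentially, at $+\infty$ because it lies in $W_{j+1}$, and at $-\infty$ because it is orthogonal to $W_j$. Since $xB_k=kB_k+\gamma B_{k+1}$, multiplication by $\hat x$ is tridiagonal in this basis. Write $e_\pm=e_0\pm2\alpha$. Let $A_d$ be the compression of $A$ to the span of the $\pi_j$ with $-d\le j<d$.

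\begin{lemma}\label{lem:jac}
With suitable signs of the $\pi_j$, for each fixed $j$,
\[
\|\hat x\pi_j-\alpha\pi_{j+1}-e_0\pi_j-\alpha\pi_{j-1}\|\to0 .
\]
Moreover, $\lim_d\limsup_n\|A-A_d\|_{\HS}=0$.
\end{lemma}

\begin{pf}
The norm $\|A-A_d\|_{\HS}$ decreases in $d$. So for both assertions it suffices to treat subsequences along which $\kappa_n\to\kappa$. Define $\zeta(u)$ by $z(u)=e_0+\alpha(\zeta+1/\zeta)$ and $|\zeta|>1$. It maps the exterior of $\mathcal C$ conformally onto the exterior of the unit disc. Let $\Sigma$ be the outer function on the exterior of $\mathcal C$ with $|\Sigma|^2=\kappa\circ z$ on $\mathcal C$ and $\Sigma(\infty)>0$. Both functions continue analytically across $\mathcal C$. Put
\[
r_j=\zeta^j\sqrt{\zeta'}/\Sigma,\qquad r_j^*=\zeta^{-j-1}\sqrt{\zeta'}\,\Sigma .
\]

For a continuous function $r$ on the upper half of $\mathcal C$, define
\[
v_r(x)=\sqrt{2\kappa(\hat x)/(\pi N)}\ \re\bigl[e^{i\Theta(x)}r(u(\hat x))\sqrt{u'(\hat x)}\bigr]
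\]
on an interval that increases slowly to $(e_-,e_+)$, and put $v_r=0$ elsewhere. Then $\|v_r\|\le C\sup|r|$. Let amplitudes $r^{(n)}$, in a uniformly bounded class, converge to $r$ near $\mathcal C$. By Lemma~\ref{lem:asy} and \eqref{eq:env}, in $\ell^2$,
\[
N^{-1/2}h_{r^{(n)}}=\pm v_r+o(1),\qquad N^{-1/2}f_{r^{(n)}}=\pm v_{r^\sharp}+o(1),\qquad r^\sharp=\frac{i\,\bar r\,|u'|}{\kappa\,u'} .
\]
The derivative $\zeta'u'=d\zeta/d\hat x$ is a positive multiple of $-i\zeta$. Hence $(r_j^*)^\sharp=-r_j$.

By Runge's theorem, $r_j$ is a uniform limit on $\mathcal C$ of real rational functions that are $O(u^j)$ and have simple poles in $(a',a)$. Likewise $r_j^*$ is a limit of such functions that are $O(u^{-j-1})$ and have simple poles in $(b,b')$. We move the poles to the nearest lattice points. For large $n$ these are particles in the first case and holes in the second. Lemma~\ref{lem:K} now shows that $v_{r_j}$ is within $o(1)$ of $W_{j+1}$ and within $o(1)$ of $W_j^\perp$. So, with a suitable sign of $\pi_j$,
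\[
v_{r_j}=\|v_{r_j}\|\,\pi_j+o(1).
\]

By definition, $\hat xv_{r_j}=\alpha v_{r_{j+1}}+e_0v_{r_j}+\alpha v_{r_{j-1}}$. The symmetry of $\hat x$ then gives $\|v_{r_{j+1}}\|^2=\|v_{r_j}\|^2+o(1)$. These norms are bounded below, since $\Theta(x+1)-\Theta(x)$ stays away from $\pi\Z$ in the bulk. Pairing $\hat x\pi_j$ with $v_{r_{j-1}}$, $v_{r_j}$ and $v_{r_{j+1}}$ identifies its three coefficients. This proves the first assertion.

Let $\eta>0$. By \eqref{eq:env}, \eqref{eq:bound} and \eqref{eq:KS}, for large $n$ the operator $K-K^*$ is within $\eta$ in Hilbert--Schmidt norm of a combination of rank one operators $v_r\otimes v_{\tilde r}$. The coefficients are bounded, and $r,\tilde r$ belong to a fixed finite set of continuous functions vanishing near $u_\pm$. Such functions are uniform limits of real combinations of the $r_j$. Since $A=(1-\Pi)(K-K^*)\Pi$, the second assertion follows.
\end{pf}

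\subsection{Proof of Proposition~\ref{prop:ind}}

We use the Pl\"ucker vectors in $\ell^2(\Y)$ recalled in the Appendix. For $\rho\in\Y$, let $\Psi_\rho$ be the wedge product of the $\pi_j$ with $j\in\mathcal X(\rho)$. Put $\Psi=\Psi_\emptyset$, taken positive. Let $\Psi_A$ be the vector of $W^\lambda$, normalized by $\langle\Psi_A,\Psi\rangle=1$. Aitken's formula
\[
\det\bigl[B_{\lambda_j-j}(\nu_i-i)\bigr]=\gamma^{|\nu|-m}\frac{\dim(\nu/\lambda)}{(|\nu|-m)!}
\]
shows that the probabilities $\hat Q=\Psi^2$ and $\hat M=\Psi\Psi_A$ on $\Y$ satisfy
\[
\hat Q(\nu)\propto n^{|\nu|}\Bigl(\frac{\dim\nu}{|\nu|!}\Bigr)^2\prod_{\square\in\nu}w_n\Bigl(\frac{\ct(\square)}N\Bigr),\qquad
\hat M(\nu)\propto\gamma^{2|\nu|}\frac{\dim\nu\,\dim(\nu/\lambda)}{|\nu|!\,(|\nu|-m)!}.
\]
Conditioned on $|\nu|=n$, they become $Q_n$ and $M_n^\lambda$. Under $\hat M$, the variable $|\nu|-m$ is Poisson with mean $n-m$. So $\hat M(\Y_n)$ has order $1/N$. By \eqref{eq:HS}, Lemma~\ref{lem:jac} and \eqref{eq:graph},
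\begin{equation}\label{eq:gc}
\|\Psi_A\|=O(1),\qquad\lim_d\limsup_n\|\Psi_A-\Psi_{A_d}\|=0 .
\end{equation}

\medskip
\emph{Step 1: the Poissonized ensemble.} Let $T_k$ be the polynomial with $T_k(e_0+\alpha(\zeta+1/\zeta))=\zeta^k+\zeta^{-k}$. Let $X_k(\nu)$ be
\[
\sum_{\square\in\nu}\Bigl(T_k\Bigl(\frac{\ct(\square)}N\Bigr)-T_k\Bigl(\frac{\ct(\square)-1}N\Bigr)\Bigr)
\]
minus its mean under $\hat Q$. Up to an additive constant, multiplication by $X_k$ is the action of $T_k(\hat x)$ as a derivation on wedge products. In the basis $(\pi_j)$ the operator $T_k(\hat x)$ is banded. By Lemma~\ref{lem:jac}, it converges entrywise to the sum of the shifts by $k$ and by $-k$.

Identify $\Psi_\rho$ with the Schur function $s_\rho$. Each column of $X_k$ then has a fixed finite support. By the Murnaghan--Nakayama rule, it converges to the corresponding column of $p_k+k\,\partial/\partial p_k$. These operators commute, and in the state $s_\emptyset$ they are independent centered Gaussian variables $Y_k$ of variance $k$. Each $s_\rho$ is obtained by applying a polynomial $H_\rho$ in them to $s_\emptyset$. Therefore:
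\begin{itemize}
\item $(X_k)\to(Y_k)$ in moments under $\hat Q$;
\item $H_\rho(X)\Psi-\Psi_\rho$ is a combination of a fixed finite set of basis vectors, with coefficients tending to $0$.
\end{itemize}

We have $X_1=(|\nu|-\E_{\hat Q}|\nu|)/(\alpha N)$. Let $y_n$ be its value on $\Y_n$. The event $\{||\nu|-n|\le N\}$ has $\hat M$-probability bounded below. By the Cauchy--Schwarz inequality and \eqref{eq:gc}, so has its $\hat Q$-probability. Since $X_1$ is tight, $y_n$ is bounded.

\medskip
\emph{Step 2: decay of Fourier transforms.} We claim that for some $c_1>0$ and all $|\tau|\le\pi$,
\begin{equation}\label{eq:comm}
\|[e^{i\tau x},K]\|_{\HS}^2=4\sum_{x,y}\sin^2\frac{\tau(y-x)}2\,K(x,y)^2\ \ge\ c_1N|\tau|-C .
\end{equation}
Keep $\hat x$ in a compact bulk interval and fix a small $\delta>0$. By \eqref{eq:sine}, $K(x,x+1)^2$ is bounded below. So is $k^2(K(x,x+k)^2+K(x,x+k+1)^2)$ for $1\le k\le\delta N$. For $|\tau|\ge1$ we use the first bound. For $2/(\delta N)\le|\tau|\le1$ we sum the second over $1/|\tau|\le k\le2/|\tau|$. For smaller $|\tau|$ the claim is trivial.

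Let $\Phi_1,\Phi_2$ be unit Pl\"ucker vectors whose orthogonal projections $\Pi_1,\Pi_2$ satisfy $\|\Pi_i-\Pi\|_{\HS}\le C'$. By \eqref{eq:HS},
\[
\|(1-\Pi_1)e^{i\tau x}\Pi_2\|_{\HS}\ge2^{-1/2}\|[e^{i\tau x},\Pi]\|_{\HS}-2C'\ge2^{-1/2}\|[e^{i\tau x},K]\|_{\HS}-C''.
\]
Multiplying a subspace by $e^{i\tau x}$ multiplies its vector by $e^{i\tau|\nu|}$. So \eqref{eq:overlap} and \eqref{eq:comm} give
\begin{equation}\label{eq:decay}
|\langle\Phi_1,e^{i\tau|\nu|}\Phi_2\rangle|\le Ce^{-c_2N|\tau|},\qquad|\tau|\le\pi,
\end{equation}
with constants that depend on $\Phi_1,\Phi_2$ only through $C'$. This applies to each fixed $\Psi_\rho$. It also applies to $\Psi_A$ and $\Psi_{A_d}$, uniformly in $d$.

\medskip
\emph{Step 3: conditioning on the size.} For real $\Phi_1,\Phi_2\in\ell^2(\Y)$,
\begin{equation}\label{eq:inv}
N\sum_{\nu\in\Y_n}\Phi_1(\nu)\Phi_2(\nu)=\frac1{2\pi}\int_{-\pi N}^{\pi N}\langle\Phi_1,e^{i\tau(|\nu|-n)/N}\Phi_2\rangle\,d\tau .
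\end{equation}
Take $\Phi_1=\Psi$ and $\Phi_2=H(X_2,X_3,\dots)\Psi$, where $H$ is a polynomial. Step~1, \eqref{eq:decay} and dominated convergence show that \eqref{eq:inv} equals
\[
\frac{e^{-y_n^2/2}}{\alpha\sqrt{2\pi}}\,\E H(Y_2,Y_3,\dots)+o(1).
\]
So $\hat Q(\Y_n)$ has order $1/N$, and $(X_k)_{k\ge2}\to(Y_k)_{k\ge2}$ in moments under $Q_n$. On $\Y_n$, the vectors $(X_2,\dots,X_{d+1})$ and $(\Delta_1,\dots,\Delta_d)$ are related by an affine map. Its linear part converges to an invertible triangular matrix. This proves (a).

On $\Y_n$ we have $M_n^\lambda/Q_n=(\hat Q(\Y_n)/\hat M(\Y_n))\,\Psi_A/\Psi$, and the prefactor is bounded. For any $\Phi$, the squared norm of $\Phi/\Psi$ in $L^2(Q_n)$ is comparable to $N\sum_{\Y_n}\Phi^2$. Thus \eqref{eq:inv} and \eqref{eq:decay} with $\Phi_1=\Phi_2=\Psi_A$ prove (b).

For $\Phi=\Psi_A-\Psi_{A_d}$ they give
\[
N\sum_{\Y_n}\Phi^2\le\int_{\mathbb R}\min\{\|\Phi\|^2,Ce^{-c_2|\tau|}\}\,d\tau .
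\]
By \eqref{eq:gc} this tends to $0$ as $n\to\infty$ and then $d\to\infty$. The vector $\Psi_{A_d}$ is a combination, with bounded coefficients, of the $\Psi_\rho$ with $\rho$ inside the $d\times d$ square. By Step~1, \eqref{eq:decay} and \eqref{eq:inv}, $\Psi_\rho/\Psi-H_\rho(X)\to0$ in $L^2(Q_n)$. On $\Y_n$, all these functions $H_\rho(X)$ belong to one space $\mathbb A_{d'}$. This proves (c).

\subsection{Proof of Proposition~\ref{prop:res}}

Let $[a_c,b_c]$ be the hull of $(\m_{\omega_0})_c$. By \eqref{eq:edge}, $b_c$ is continuous in $c$. The same formula shows that the upper limit of the right endpoints of $\mathrm{hull}\,\m_n$ is at most $b_c$. The left endpoints are treated by reflection. Together with weak convergence, this gives $\m_n\Rightarrow\m$.

Let $\lambda=\xi_n,\xi_{n-1},\dots$ be the successive restrictions, and put $F_k=1/G_{\m_{[\xi_k]}}$. Let $x$ be the content of the box removed from $\xi_k$. Kerov's formulas (see the Appendix) give
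\begin{equation}\label{eq:step}
F_{k-1}(u)=F_k(u)\Bigl(1-\frac1{n(u-\hat x)^2}\Bigr)^{-1},\qquad\E\Bigl[\frac1{n(u-\hat x)^2}\Bigm|\xi_k\Bigr]=\frac{F_k'(u)-1}k .
\end{equation}

\emph{The first row.} We use a barrier argument in the spirit of \cite{BSS12}. Let $l_k$ be the length of the first row of $\xi_k$ divided by $N$. Then $F_k(l_k)=0$, and $0\le F_k(u)\le u$ for $u\ge l_k$. Fix $0<c''<c'\le1$ and define
\[
\alpha_n=1-c'',\qquad\alpha_{k-1}=\alpha_k\Bigl(1+\frac{1-\alpha_k}{k\alpha_k}\Bigr)^{-1},\qquad\mathcal P_k=\min_{u\ge l_k}\bigl(u-\alpha_kF_k(u)\bigr).
\]
If the minimum is attained at $l_k$, then $\mathcal P_{k-1}\le l_{k-1}\le\mathcal P_k$. Otherwise $F_k'(u)=1/\alpha_k$ at the minimizer. In that case \eqref{eq:step} gives $\alpha_{k-1}\E[F_{k-1}(u)\mid\xi_k]\ge\alpha_kF_k(u)$. In both cases $\E[\mathcal P_{k-1}\mid\xi_k]\le\mathcal P_k$.

Let $k/n\to c'$. The recursion gives $1-\alpha_k\to c''/c'$. Also $\mathcal P_k\ge(1-\alpha_k)l_k$, and $\limsup\mathcal P_n\le b_{c''}$ by \eqref{eq:edge}. Letting $c''\uparrow c'$, we get $\limsup\E l_k\le b_{c'}$. By \cite{Bi98}, $\m_{[\xi_k]}\to(\m_{\omega_0})_{c'}$ weakly in probability. So $l_k\ge b_{c'}-o(1)$ with probability tending to one, and hence $l_k\to b_{c'}$ in probability. As $l_k$ is monotone in $k$ and $b_{c'}$ is continuous,
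\begin{equation}\label{eq:row}
\max_{m\le k\le n}|l_k-b_{k/n}|\to0\quad\text{in probability}.
\end{equation}
The same holds for the first column. This proves $\m_{[\xi]}\Rightarrow\m$.

\emph{Tightness.} We follow the Stieltjes transform along characteristics, as is done for Dyson Brownian motion in \cite{HuLa19}. Let $u$ range over a compact neighborhood of $\mathcal K$ disjoint from $[a_c,b_c]$. Put $\varphi=1/G_{\m_n}(u)$ and
\[
u_k=u+\Bigl(\frac k{cn}-1\Bigr)\varphi,\qquad\mathcal D_k=F_k(u_k)-\frac k{cn}\,\varphi .
\]
By \eqref{eq:sub}, $\mathcal D_n=0$. By \eqref{eq:sub} and compactness, there is $\delta>0$ such that $u_k$ stays at distance at least $2\delta$ from $[a_{k/n},b_{k/n}]$ for $m\le k\le n$ and large $n$. We stop the process when the hull of $\m_{[\xi_k]}$ first leaves the $\delta$-neighborhood of this interval. By \eqref{eq:row}, the probability of stopping tends to $0$.

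Before the stopping time, \eqref{eq:step} and Taylor expansion give $\mathcal D_{k-1}-\mathcal D_k=O(1/n)$ and
\[
\E[\mathcal D_{k-1}-\mathcal D_k\mid\xi_k]=\frac{F_k'(u_k)-1}k\,\mathcal D_k+O(n^{-2}).
\]
So the stopped process satisfies $\E|\mathcal D_{k-1}|^2\le(1+C/n)\E|\mathcal D_k|^2+Cn^{-2}$. It follows that $\E|\mathcal D_m|^2=O(1/n)$. Since $m/(cn)=1+O(1/N)$, the function $N(F_m(u)-\varphi)$ has a bounded second moment on the event of no stopping, uniformly in $u$. On that event it is holomorphic in $u$. The mean value inequality now bounds its supremum over $\mathcal K$. This proves Proposition~\ref{prop:res}.

\subsection*{Remark}

The theorems concern typical diagrams. They do not estimate transition probabilities in the large deviation range. We have not evaluated the constant $Z_n$, and for the means $\E_{Q_n}\Delta_k$ we have proved only boundedness. Pausing times of infinite variance are not covered.

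Condition \eqref{eq:reg} is used twice. It keeps the critical points away from the support of the inner diagram, where $E$ depends on the microscopic structure. It also makes the exterior of $\mathcal C$ conformally equivalent to the exterior of a disc, which leads to the constant coefficients in Lemma~\ref{lem:jac}. With several regular bands, we expect a similar theorem in which the Gibbs ensemble is conditioned on the number of particles in each band. We do not know whether \eqref{eq:HS} persists at a time when two bands merge.

\subsection*{Appendix}

\paragraph{Transition measures}
We refer to \cite{Ke03}. Each box has area $2$ in the profile. For $\nu\in\Y_k$, the transition measure $\m_\nu$ gives mass $\dim\nu^+/((k+1)\dim\nu)$ to the content of each addable box $\nu^+/\nu$. The cotransition measure $\m_\nu^\downarrow$ gives mass $\dim\nu^-/\dim\nu$ to the content of each removable box $\nu/\nu^-$. With $G_\m(u)=\int(u-s)^{-1}\m(ds)$, we have
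\[
1/G_{\m_\nu}(u)=u-k\,G_{\m_\nu^\downarrow}(u).
\]
Adding a box of content $x$ multiplies $G_{\m_\nu}(u)$ by $(u-x)^2/((u-x)^2-1)$. The map $\nu\mapsto\m_\nu$ extends to continuous diagrams and commutes with rescaling.

\paragraph{Free compression}
The compression $\m_c$ is defined by $R_k(\m_c)=c^{k-1}R_k(\m)$. Let $[a_c,b_c]$ be its hull and put $F_c=1/G_{\m_c}$. For $0<c\le c'\le1$, subordination \cite{BeBe04} gives
\begin{equation}\label{eq:sub}
F_{c'}\bigl(u+(c'/c-1)F_c(u)\bigr)=(c'/c)F_c(u).
\end{equation}
The argument on the left is real and increasing on $(b_c,\infty)$. So $G_{\m_{c'}}$ is real analytic on the image of this half-line, and the image lies in $(b_{c'},\infty)$. Thus \eqref{eq:sub} holds off $[a_c,b_c]$, with the argument off $[a_{c'},b_{c'}]$. Moreover,
\begin{equation}\label{eq:edge}
b_c=\inf_{v>b_1}\bigl\{v-(1-c)F_1(v)\bigr\}.
\end{equation}
Indeed, by \eqref{eq:sub} with $c'=1$, every $u>b_c$ is a value of the convex function in braces. Conversely, inverting the increasing branch of this function continues $G_{\m_c}$ analytically down to the infimum. If $\m$ has mean $0$ and variance $1$, then $F_1(v)\ge v-1/(v-b_1)$, and so $b_c\le cb_1+2\sqrt c$.

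\paragraph{Pl\"ucker vectors}
We refer to \cite[Chapters 7 and 10]{PrSe86}. Let $W\subset\ell^2(\Z)$ be a closed subspace of relative index $0$ whose projection differs from the projection onto $\ell^2(\Z_{<0})$ by a Hilbert--Schmidt operator. The wedge product of a basis of $W$ is a vector in $\ell^2(\Y)$, defined up to a scalar. For $W_0$ and $W^\lambda$, the $\nu$-coordinate is the minor of the normalized spanning vectors on the rows $\mathcal X(\nu)$.

Let $(\pi_j)$ be an orthonormal basis such that $(\pi_j)_{j<0}$ spans $W$. The wedge products $\Psi_\rho$ then form an orthonormal basis of $\ell^2(\Y)$. The graph of a Hilbert--Schmidt operator $A:W\to W^\perp$ has a vector $\Psi_A$ whose coefficients in this basis are the minors of $A$, up to signs, and
\begin{equation}\label{eq:graph}
\langle\Psi_A,\Psi_B\rangle=\det(1+A^*B).
\end{equation}
For unit Pl\"ucker vectors $\Phi_1,\Phi_2$ with projections $\Pi_1,\Pi_2$,
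\begin{equation}\label{eq:overlap}
|\langle\Phi_1,\Phi_2\rangle|^2=\det\bigl(1-\Pi_2(1-\Pi_1)\Pi_2\bigr)\le\exp\bigl(-\|(1-\Pi_1)\Pi_2\|_{\HS}^2\bigr).
\end{equation}

\end{document}
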